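\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\ox}{\otimes}
\newcommand{\one}{\mathbf{1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

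\title{A de Finetti Reduction with Exact Convex Constraints:\\
Quantum Jammers of Unbounded Dimension and Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $K$ be a compact convex set of quantum states in dimension
$d<\infty$. Suppose that a permutation invariant state of $\ell$ systems
gives no operator $X^{\ox\ell}$, $X\geq0$, a larger expectation than the
best i.i.d.~state from $K$ does. We prove that it is then dominated by
$(\ell+1)^{2(d^2-1)}$ times a fixed mixture of i.i.d.~states from $K$.
The proof rests on a Cauchy--Leray reproducing formula.

For a fully quantum arbitrarily varying channel with finite dimensional
sender and receiver, a random permutation therefore turns every compound
channel code into a code against the jammer. The error grows by a
polynomial factor that is independent of the jammer, who may be infinite
dimensional, store the channel's environment, and act adaptively.
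With shared randomness, such a jammer permits the same capacities,
and the same error exponent at every rate, as an i.i.d.~one.

We also show that the finite dimensional approximation of the jammer
asked for by Boche, Deppe, N\"otzel and Winter does not exist in general.
Nevertheless, against non-adaptive jammers of any dimension,
logarithmically many shared random bits achieve the capacities.
\end{abstract}

\section{Quantum jammers and random codes}

A fully quantum arbitrarily varying channel (QAVC) \cite{BDNW} is a
quantum channel $\cN$ from $A\ox J$ to $B$. The sender controls $A$, the
receiver obtains $B$, and $J$ belongs to an adversary. Throughout,
$A$ and $B$ are finite dimensional, while the adversary's Hilbert spaces
need only be separable. Put $\cN_\sigma(\rho)=\cN(\rho\ox\sigma)$, and let
$\cK$ be the closure of the set of these channels. It is compact and
convex. The \emph{compound channel} of $\cK$ acts on a block of length
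$\ell$ as $\cT^{\ox\ell}$, for an unknown $\cT\in\cK$.

A jamming strategy induces a channel $\cM$ from $A^\ell$ to $B^\ell$.
We treat four kinds of jammer.

\smallskip
\noindent\emph{(J1) Oblivious.} Here
$\cM(\rho)=\cN^{\ox\ell}(\rho\ox\zeta)$, with any state $\zeta$ on
$J^\ell$. This is the model of \cite{BDNW}.

\smallskip
\noindent\emph{(J2) Adaptive.} A memory $R_0$ starts in an arbitrary
state. The $k$-th use is a channel $\cM_k$ from $A\ox R_{k-1}$ to
$B\ox R_k$, and $R_\ell$ is discarded. The only requirement is that
\[
  \tr_{R_k}\cM_k(\,\cdot\ox\sigma)\in\cK
  \quad\text{for every state $\sigma$ on $R_{k-1}$.}
\]
This includes (J1). It also includes a jammer who receives the whole
environment of $\cN$ after each use, and processes it coherently with
everything stored so far to prepare the next input.

\smallskip
\noindent\emph{(J3) Informed.} The sender's input is measured in a fixed
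basis. The jammer learns the entire word $x^\ell$ and then chooses a
state $\zeta_{x^\ell}$ on $J^\ell$. In this case $\cK$ denotes the
closure of the set of channels
$\rho\mapsto\sum_x\bra{x}\rho\ket{x}\,\cN(\proj{x}\ox\sigma_x)$.

\smallskip
\noindent\emph{(J4) Energy limited.} We are given a self-adjoint
$H\geq0$ on $J$ and a number $\Lambda>\inf\operatorname{spec}H$. The
jammer is oblivious, and $\zeta$ is supported on the spectral subspace
$H_1+\dots+H_\ell\leq\ell\Lambda$. In this case $\cK$ denotes the closure
of $\{\cN_\sigma:\tr\sigma H\leq\Lambda\}$.

\smallskip
A classical code $\cC$ of size $M$, with states $\rho_m$ and decoding
POVM $(D_m)$, has error
\[
  e(\cC,\cM)=\frac1M\sum_{m=1}^M\tr\cM(\rho_m)(\one-D_m).
\]
Entanglement-assisted codes are described by the same formula, with
$\rho_m$ and $D_m$ extended to the receiver's share of the entanglement.
A quantum code $\cC=(\cE,\cD)$ of size $M$ has error
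\[
  e(\cC,\cM)=\tr\bigl[(\id\ox\cD\circ\cM\circ\cE)(\Phi_M)\,(\one-\Phi_M)\bigr],
\]
where $\Phi_M$ is maximally entangled. In each case $e(\cC,\cdot)$ is
linear, and nonnegative on completely positive maps. A \emph{random code}
is selected by a key that sender and receiver share and that is not given
to the jammer. Its error is averaged over the key. Rates are
$\frac1\ell\log M$, with logarithms to base $2$. A rate is achievable if
codes of at least that rate exist for all large $\ell$, with worst-case
error tending to zero. This defines the capacities
$C_{\rm det},Q_{\rm det}$ without a key, $C_{\rm rand},Q_{\rm rand}$ with
a key, and $C(\cK),Q(\cK)$ for the compound channel.

Ahlswede's robustification \cite{Ahl86} converts compound channel codes
into random codes against a jammer with finitely many classical states,
by permuting the channel uses; see \cite{ABBN} for quantum channels.
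Boche, Deppe, N\"otzel and Winter \cite{BDNW} extended it to (J1). They
applied the de Finetti reduction of Christandl, K\"onig and Renner
\cite{CKR} to $\zeta$, which multiplies the error by $(\ell+1)^{|J|^2}$.
They left infinite dimensional $J$ as one of their two main open
problems. They remarked that the random coding capacity can be found by
other means, and proposed to control the key by approximating $J$ with a
finite dimensional subspace.

Later, Belzig \cite{Belzig} treated entanglement assistance for finite
$|J|$. Cao, Yao and Berta \cite{CYB} avoided de Finetti reductions by a
minimax argument and the generalised equipartition theorem of \cite{FFF}.
For (J1) with arbitrary $J$, they obtained the entanglement-assisted
capacity and the random coding capacity of classical-quantum channels.
These theorems concern optimal rates. They do not transfer a given code,
or its error exponent, to the jammed channel.

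We show that the reduction itself holds, with a factor in which the
jammer does not appear. Let $U^\pi$ permute $\ell$ tensor factors
according to $\pi\in S_\ell$, let $\cU_\pi$ be conjugation by $U^\pi$,
and put
\[
  g(\ell,d)=\binom{\ell+d^2-1}{\ell}^{2}\leq(\ell+1)^{2(d^2-1)}.
\]

\begin{theorem}\label{thm:channel}
For each of the jammers (J1)--(J4) there is a probability measure $\mu$
on $\cK$, depending only on $\cK$, with the following property. For every
$\ell$ and every strategy $\cM$, the map
\[
  g(\ell,|A||B|)\int_{\cK}\mu({\rm d}\cT)\,\cT^{\ox\ell}
  -\frac1{\ell!}\sum_{\pi\in S_\ell}\cU_{\pi^{-1}}\circ\cM\circ\cU_\pi
\]
is completely positive.
\end{theorem}

This is derived in Section~\ref{sec:codes} from a general theorem on
symmetric states, which is our main result and is proved in
Section~\ref{sec:dF}. Section~\ref{sec:key} deals with the proposed
approximation and with the length of the key.

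\section{De Finetti reduction:\protect\\ from product tests to an operator inequality}
\label{sec:dF}

The Choi state of $\cM$ lives on finite dimensional systems, so
\cite{CKR} applies to its symmetrisation. The resulting mixture, however,
ranges over all states and retains no information about $\cK$. We need a
reduction that respects a constraint.

Fawzi and Renner \cite{FR} gave one for the constraint of a fixed
marginal. For general constraints, Duan, Severini and Winter \cite{DSW}
and Lancien and Winter \cite{LW} weight each $\theta^{\ox\ell}$ by its
squared fidelity with the given state. This suppresses inadmissible
$\theta$ exponentially, but does not remove them. For instance, starting
from the qubit state $\proj{0}^{\ox\ell}$, the weighted mixture gives
$\ket{1}^{\ox\ell}$ a weight of $4^{-\ell}$, up to polynomial factors,
instead of zero. Reductions for classical conditional distributions are
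given in \cite{AFR,JT}.

For a compact convex set $K$ of states, write
\[
  h_K(X)=\max_{\theta\in K}\tr\theta X .
\]

\begin{theorem}\label{thm:dF}
Let $K$ be a nonempty compact convex set of states on a Hilbert space $C$
of dimension $d<\infty$. There is a probability measure $\mu_K$ on $K$
such that the following holds for all $\ell$ and all $c\geq1$. If
$\omega$ is a permutation invariant state on $C^\ell$ with
\begin{equation}\label{eq:hyp}
  \tr\omega X^{\ox\ell}\leq c\,h_K(X)^\ell\quad\text{for all }X\geq0,
\end{equation}
then
\begin{equation}\label{eq:dF}
  \omega\leq c\,g(\ell,d)\int_K\mu_K({\rm d}\theta)\,\theta^{\ox\ell}.
\end{equation}
\end{theorem}

Conversely, a state dominated by $c$ times any mixture of
$\theta^{\ox\ell}$, $\theta\in K$, satisfies (\ref{eq:hyp}). So the
hypothesis is necessary, up to the polynomial factor. It is related to
the assumption of \cite{FFF} that polar sets be closed under tensor
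products. For commuting states, a bound of the form (\ref{eq:dF}) follows
from Chernoff's bound on each type class.

The reduction of \cite{CKR} comes from writing the projector $P_\ell$
onto the symmetric subspace as an integral over the Euclidean sphere.
We replace the Euclidean ball by a convex body adapted to $K$. The
required identity is the classical Cauchy--Fantappi\`e--Leray formula
(see \cite{APS}), specialised to homogeneous polynomials. We give a
direct proof, because we need the measure to be positive and the body to
be arbitrary. Inner products are $\langle z,w\rangle=\sum_i\bar z_iw_i$.

\begin{lemma}\label{lem:leray}
Let $\cB\subset\CC^n$ be a compact convex neighbourhood of $0$ that is
invariant under multiplication by phases. Define the norm
$\|z\|=\max_{w\in\cB}|\langle z,w\rangle|$. There is a probability
measure $\nu$ on $\{z:\|z\|\leq1\}\times\cB$ such that, for all $\ell$,
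\begin{equation}\label{eq:leray}
  P_\ell=\binom{\ell+n-1}{\ell}\int\nu({\rm d}z,{\rm d}w)\,
         \bigl(\ket{w}\!\bra{z}\bigr)^{\ox\ell}.
\end{equation}
\end{lemma}

\begin{proof}
Assume first that $\varphi(z)=\|z\|^2$ is smooth away from $0$, and that
$\varphi-\delta\langle z,z\rangle$ is convex for some $\delta>0$. With
the Wirtinger derivatives $\partial_j=\partial/\partial z_j$ and
$\bar\partial_i=\partial/\partial\bar z_i$, set
\[
  w_i=\bar\partial_i\varphi,\qquad G_{ij}=\partial_jw_i .
\]
The complex Hessian $G$ is positive definite. Under scaling of $z$ by
positive numbers, $w$ is homogeneous of degree $1$ and $G$ of degree $0$.
Let $\EE$ denote expectation for the probability density on $\CC^n$
proportional to $e^{-\varphi}\det G$.

Differentiating $\varphi(tz)=t\bar t\,\varphi(z)$ with respect to
$\bar t$ at $t=1$ gives $\varphi=\sum_i\bar z_iw_i$. Hence
$\partial_j\varphi=\sum_i\bar z_iG_{ij}$. Let $F_{kj}$ be the cofactor of
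$G_{kj}$. Then
\[
  \sum_jF_{kj}G_{ij}=\delta_{ik}\det G,\qquad\sum_j\partial_jF_{kj}=0 .
\]
The second equation is Piola's identity for a Jacobian matrix. It uses
only that the $\partial_j$ are commuting derivations. The operators
$L_k=\sum_jF_{kj}\partial_j$ thus satisfy
\[
  L_kw_i=\delta_{ik}\det G,\quad L_k\bar z_i=0,\quad
  L_k\varphi=\bar z_k\det G .
\]

For multi-indices $\alpha,\beta$, take
$f=w^\alpha\bar z^\beta e^{-\varphi}$. The function
$L_kf=\sum_j\partial_j(F_{kj}f)$ has Lebesgue integral zero. Indeed,
$F_{kj}f$ is bounded near $0$ and has Gaussian decay, so the boundary
terms on small and large spheres vanish in the limit. Writing $e_k$ for
the $k$-th unit multi-index, we obtain
\[
  \EE\,w^\alpha\bar z^{\beta+e_k}=\alpha_k\,\EE\,w^{\alpha-e_k}\bar z^\beta ,
\]
where the right side is zero if $\alpha_k=0$. By induction,
$\EE\,w^\alpha\bar z^\beta=\alpha!\,\delta_{\alpha\beta}$ whenever
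$|\alpha|=|\beta|$. Entry by entry, this says
\begin{equation}\label{eq:wick}
  \EE\bigl(\ket{w}\!\bra{z}\bigr)^{\ox\ell}
  =\sum_{\pi\in S_\ell}U^\pi=\ell!\,P_\ell .
\end{equation}

Put $\hat z=z/\|z\|$ and $\hat w=w/\|z\|$, and let $\nu$ be their joint
law. By homogeneity, $\varphi$ is independent of $(\hat z,\hat w)$ and
has density $s^{n-1}e^{-s}/(n-1)!$. Therefore
$\EE\varphi^\ell=(\ell+n-1)!/(n-1)!$, and (\ref{eq:wick}) becomes
(\ref{eq:leray}).

The real derivative of $\varphi$ at $z$ in a direction $y$ equals
$2\operatorname{Re}\langle y,w\rangle$. By the triangle inequality it is
at most $2\|z\|\|y\|$. So $|\langle y,\hat w\rangle|\leq\|y\|$ for all
$y$, and $\hat w\in\cB$ by the bipolar theorem. This settles the smooth
case.

For general $\cB$, choose a dense sequence $(a_j)$ in $\cB$ whose first
$n$ members span $\CC^n$. For integers $r\geq n$, let
\[
  \varphi_r(z)=\Bigl(\sum_{j\leq r}|\langle z,a_j\rangle|^{2r}\Bigr)^{1/r}
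               +\frac1r\langle z,z\rangle .
\]
Each $\sqrt{\varphi_r}$ is a norm of the kind just treated, and it lies
between $(1-\delta_r)\|\cdot\|$ and $(1+\delta_r)\|\cdot\|$ with
$\delta_r\to0$. For large $r$, its measure $\nu_r$ is supported on the
set where $\|z\|\leq(1-\delta_r)^{-1}$ and $w\in(1+\delta_r)\cB$. A
subsequence of $(\nu_r)$ converges weakly to a probability measure with
the required support. The integrands in (\ref{eq:leray}) are continuous,
so all these identities pass to the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dF}]
Let $\Pi$ project onto the span of the supports of the states in $K$.
For $t\geq1$, the operator $X=\Pi+t(\one-\Pi)$ has $h_K(X)=1$ and
$X^{\ox\ell}\geq t(\one-\Pi^{\ox\ell})$. Letting $t\to\infty$ in
(\ref{eq:hyp}) shows that $\omega$ is supported on the range of
$\Pi^{\ox\ell}$. Since $g$ increases with $d$, we may assume $\Pi=\one$.
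By convexity, $K$ then contains a state of full rank.

We work in $\cL(C)$ with the Hilbert--Schmidt inner product, so that
$n=d^2$. Define
\[
  \cB=\{W\in\cL(C):WW^\dagger\leq\theta\text{ for some }\theta\in K\}.
\]
This is a compact, phase invariant neighbourhood of $0$. It is convex,
because $K$ is convex and $W\mapsto WW^\dagger$ is convex in the operator
order. Let $\|\cdot\|$ and $\nu$ be as in Lemma~\ref{lem:leray}. Taking
$W=\sqrt\theta\,U$ with $U$ unitary shows
\begin{equation}\label{eq:norm}
  \|Z\|\geq\max_{\theta\in K}\|\sqrt\theta\,Z\|_1 .
\end{equation}
The compact set $\{(W,\theta):\theta\in K,\ WW^\dagger\leq\theta\}$
projects onto $\cB$. Hence there is a Borel map $W\mapsto\theta_W\in K$
with $WW^\dagger\leq\theta_W$. Let $\mu_K$ be the law of $\theta_W$ under
$\nu$. It depends only on $K$.

We claim that, for every $Z\in\cL(C)$,
\begin{equation}\label{eq:coef}
  \bigl|\langle Z^{\ox\ell},\sqrt\omega\rangle\bigr|\leq\sqrt c\,\|Z\|^\ell .
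\end{equation}
For $X>0$, the Cauchy--Schwarz inequality and (\ref{eq:hyp}) give
\begin{align*}
  \bigl|\langle Z^{\ox\ell},\sqrt\omega\rangle\bigr|
  &\leq\bigl(\tr ZZ^\dagger X^{-1}\bigr)^{\ell/2}
       \bigl(\tr\omega X^{\ox\ell}\bigr)^{1/2}\\
  &\leq\sqrt c\,\Bigl(\tfrac12\tr ZZ^\dagger X^{-1}+\tfrac12h_K(X)\Bigr)^{\ell}.
\end{align*}
Alberti's variational formula for the fidelity \cite{Alberti,Watrous}
states that
\[
  \inf_{X>0}\tfrac12\bigl(\tr ZZ^\dagger X^{-1}+\tr\theta X\bigr)
  =\|\sqrt\theta\,Z\|_1 .
\]
The expression under the infimum is continuous, convex in $X$ and affine
in $\theta$. As $K$ is compact and convex, Sion's minimax theorem
\cite{Sion} allows us to exchange $\inf_X$ and $\max_{\theta\in K}$.
Together with (\ref{eq:norm}), this proves (\ref{eq:coef}).

Now $\sqrt\omega$ commutes with all $U^\pi$, so it is a symmetric vector
in $\cL(C)^{\ox\ell}$. Applying (\ref{eq:leray}) to it yields
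\[
  \sqrt\omega=\sqrt{g(\ell,d)}\int\nu({\rm d}Z,{\rm d}W)\,
     \langle Z^{\ox\ell},\sqrt\omega\rangle\,W^{\ox\ell}.
\]
The scalar coefficient in the integral has modulus at most $\sqrt c$, by
(\ref{eq:coef}). Every bounded random matrix $Y$ satisfies
$(\EE Y)(\EE Y)^\dagger\leq\EE\,YY^\dagger$. Hence
\[
  \omega\leq c\,g(\ell,d)\int\nu({\rm d}Z,{\rm d}W)\,(WW^\dagger)^{\ox\ell}.
\]
Finally $(WW^\dagger)^{\ox\ell}\leq\theta_W^{\ox\ell}$, which gives
(\ref{eq:dF}).
\end{proof}

The theorem determines which families of convex constraints admit an
exact de Finetti reduction.

\begin{corollary}\label{cor:families}
Let $K_\ell$ be convex sets of states on $C^\ell$, closed under
permutations, with $K_\ell\ox K_m\subset K_{\ell+m}$ and with $K=K_1$
nonempty and compact. The following are equivalent.
\begin{enumerate}
\item There are $c_\ell=2^{o(\ell)}$ such that each permutation invariant
$\omega\in K_\ell$ is dominated by $c_\ell$ times some mixture of
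$\theta^{\ox\ell}$, $\theta\in K$.
\item For all $\ell$, every $\omega\in K_\ell$ satisfies (\ref{eq:hyp})
with $c=1$.
\item For all $\ell$, every permutation invariant $\omega\in K_\ell$
satisfies (\ref{eq:dF}) with $c=1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Assume 1), and take $\omega\in K_\ell$. The symmetrisation of
$\omega^{\ox r}$ lies in $K_{r\ell}$, so
$(\tr\omega X^{\ox\ell})^r\leq c_{r\ell}\,h_K(X)^{r\ell}$. Taking $r$-th
roots and letting $r\to\infty$ gives 2). Theorem~\ref{thm:dF} shows that
2) implies 3), and 3) plainly implies 1).
\end{proof}

\begin{remark}
For a dominating state that does not depend on $\omega$, the degree of
$g$ is optimal within a factor of four. Let $K$ consist of all states.
Schur--Weyl duality provides $N=\sum_{\lambda\vdash\ell}\dim V_\lambda$
permutation invariant states with orthogonal supports, where the
$V_\lambda$ are the irreducible representations of ${\rm U}(d)$ in
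$C^\ell$. The factor must therefore be at least $N$. By Schur's identity,
$N$ is the coefficient of $t^\ell$ in $(1-t)^{-d}(1-t^2)^{-d(d-1)/2}$,
which grows like $\ell^{(d-1)(d+2)/2}$.
\end{remark}

\section{Random coding exponents and capacities:\protect\\ from the jammer to its compound channel}
\label{sec:codes}

It remains to check (\ref{eq:hyp}) for the four jammers. The check is
short because it involves only product tests.

\begin{proof}[Proof of Theorem~\ref{thm:channel}]
Let $\Phi$ be maximally entangled on $A'\ox A$, and put $C=A'\ox B$. Let
$K$ be the set of Choi states $(\id\ox\cT)\Phi$, $\cT\in\cK$, and let
$\omega=(\id\ox\cM)\Phi^{\ox\ell}$. Fix $X\geq0$ on $C$ and write
$h=h_K(X)$. We show that
\begin{equation}\label{eq:product}
  \tr\omega X^{\ox\ell}\leq h^\ell .
\end{equation}

\emph{(J1) and (J2).} Let $\sigma_0$ be the initial state of the memory,
and define positive operators on $R_k$ by
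\[
  \sigma_k=\tr_C\bigl[(X\ox\one)\,(\id\ox\cM_k)(\Phi\ox\sigma_{k-1})\bigr].
\]
The requirement on $\cM_k$, applied to the normalisation of
$\sigma_{k-1}$ if it is nonzero, gives $\tr\sigma_k\leq h\tr\sigma_{k-1}$.
The left side of (\ref{eq:product}) is $\tr\sigma_\ell$, so the bound
follows.

\emph{(J3).} Define $Y_x\geq0$ on $J$ by
\[
  \tr\sigma Y_x=\tr X\bigl(\proj{x}\ox\cN(\proj{x}\ox\sigma)\bigr).
\]
Then $h=|A|^{-1}\sum_x\|Y_x\|_\infty$, and
\[
  \tr\omega X^{\ox\ell}
  =|A|^{-\ell}\sum_{x^\ell}\tr\zeta_{x^\ell}(Y_{x_1}\ox\dots\ox Y_{x_\ell})
  \leq h^\ell .
\]

\emph{(J4).} Each factor of $\zeta$ is supported where
$H\leq\ell\Lambda$. We restrict $J$ to that subspace, on which $H$ is
bounded. Define $Y\geq0$ by $\tr\sigma Y=\tr X(\id\ox\cN_\sigma)\Phi$, so
that $\tr\omega X^{\ox\ell}=\tr\zeta Y^{\ox\ell}$. The function
\[
  v(s)=\sup\{\tr\sigma Y:\tr\sigma H\leq s\}
\]
is concave, nondecreasing and finite near $\Lambda$, and
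$v(\Lambda)\leq h$. A supergradient $t\geq0$ at $\Lambda$ gives
\[
  0\leq Y\leq Y':=h\one+t(H-\Lambda\one).
\]
Thus $Y^{\ox\ell}\leq Y'^{\ox\ell}$. The latter is a product of $\ell$
commuting positive operators. Their arithmetic mean is at most $h$ on the
spectral subspace that supports $\zeta$. The inequality of arithmetic and
geometric means now gives (\ref{eq:product}).

In every case, the Choi state of the averaged channel
$\frac1{\ell!}\sum_\pi\cU_{\pi^{-1}}\circ\cM\circ\cU_\pi$ is the
symmetrisation of $\omega$, which satisfies (\ref{eq:product}) as well.
Apply Theorem~\ref{thm:dF} with $c=1$, and recall that a map is
completely positive exactly when its Choi operator is positive.
\end{proof}

Given a code $\cC$, let $\cC_\pi$ be the code in which the sender applies
$\cU_\pi$ after encoding and the receiver applies $\cU_{\pi^{-1}}$ before
decoding. Let $\epsilon_{\rm jam}(\ell,M)$ and
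$\epsilon_{\rm cmp}(\ell,M)$ be the infima of the worst-case error over
random codes of length $\ell$ and size $M$, against the jammer and on the
compound channel respectively.

\begin{corollary}\label{cor:codes}
Write $g=g(\ell,|A||B|)$. For every classical, entanglement-assisted or
quantum code $\cC$, every strategy $\cM$ of type (J1)--(J4), and
uniformly random $\pi$,
\begin{equation}\label{eq:code}
  \EE_\pi\,e(\cC_\pi,\cM)\leq g\,\max_{\cT\in\cK}e(\cC,\cT^{\ox\ell}).
\end{equation}
For (J1)--(J3), each of the three kinds of code, and all $\ell$ and $M$,
\begin{equation}\label{eq:sandwich}
  \epsilon_{\rm cmp}(\ell,M)\leq\epsilon_{\rm jam}(\ell,M)
  \leq g\,\epsilon_{\rm cmp}(\ell,M).
\end{equation}
In particular, at every rate $R$ the two problems have the same error
exponent
$\liminf_\ell-\frac1\ell\log\epsilon(\ell,\lceil2^{\ell R}\rceil)$.
\end{corollary}

\begin{proof}
Apply the functional $e(\cC,\cdot)$ to the completely positive map of
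Theorem~\ref{thm:channel}. This gives (\ref{eq:code}), also when $\cC$ is
itself random, and hence the upper bound in (\ref{eq:sandwich}). For the
lower bound, each of the jammers (J1)--(J3) can realise $\cT^{\ox\ell}$
for a dense set of $\cT\in\cK$.
\end{proof}

For capacities we use the same two facts about compound channels as
\cite[Sec.~II]{BDNW}. Both hold for arbitrary sets of channels between
finite dimensional systems. Below $C(\cK)$ and $Q(\cK)$ there are
deterministic codes whose error decays exponentially, uniformly on $\cK$
\cite{BB,Mosonyi,BBN}. Moreover, shared randomness does not increase
these capacities (see also \cite{ABBN}).

\begin{corollary}\label{cor:cap}
For the jammers (J1)--(J3),
\[
  C_{\rm rand}=C(\cK),\qquad Q_{\rm rand}=Q(\cK).
\]
For all of (J1)--(J4), every rate below $C(\cK)$, respectively $Q(\cK)$,
is achieved by random codes with exponentially small error. \qed
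\end{corollary}

When there is no sender, the receiver can apply the permutation alone,
and no key is needed. Call a state on $C^\ell$ a \emph{$K$-source} if it
is produced as in (J2), with $|A|=1$, $B=C$ and $\cK=K$. Tests between
adversarial sources were studied by Brand\~ao, Harrow, Lee and Peres
\cite{BHLP}. For quantum adversaries, Stein exponents were found in
\cite{FFF2,FCCGH}. Theorem~\ref{thm:channel} applies to the whole
trade-off between the two errors.

\begin{corollary}\label{cor:test}
Let $K_0,K_1$ be compact convex sets of states in dimension $d<\infty$.
Suppose that a test has error at most $\alpha_i$ on every
$\theta^{\ox\ell}$ with $\theta\in K_i$, for $i=0,1$. Then its average
over permutations has error at most $g(\ell,d)\,\alpha_i$ on every
$K_i$-source. Hence adaptive sources and composite i.i.d.~sources admit
the same pairs of positive error exponents. \qed
\end{corollary}

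\section{Shared randomness:\protect\\ elimination without approximating the jammer}
\label{sec:key}

In this section the jammer is of type (J1). For a state $\sigma$ on
$J\ox S$, with $S$ a reference system, let
$\cN_\sigma(\rho)=(\cN\ox\id_S)(\rho\ox\sigma)$. Question~9 of
\cite{BDNW} asks for a subspace $J'\subset J$, of dimension polynomial in
$1/\eta$, such that for every $S$ and $\sigma$ some state $\sigma'$ on
$J'\ox S$ satisfies $\frac12\|\cN_\sigma-\cN_{\sigma'}\|_\diamond\leq\eta$.
The answer is negative even if any finite dimension is allowed. The
obstruction is the known failure of exactness for the operator space
spanned by three universal unitaries \cite{Pisier}.

\begin{proposition}\label{prop:noapprox}
There is a QAVC with $|A|=|B|=3$ and the following property. For every
$\eta<1/9$ and every finite dimensional $J'\subset J$, there are a finite
dimensional $S$ and a state $\sigma$ on $J\ox S$ such that
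$\frac12\|\cN_\sigma-\cN_{\sigma'}\|_\diamond>\eta$ for all states
$\sigma'$ on $J'\ox S$.
\end{proposition}

\begin{proof}
Let $\lambda_1,\lambda_2,\lambda_3$ be the generators of the free group
in its left regular representation. By the strong convergence theorem of
Collins and Male \cite{CM}, there are $n\times n$ unitaries $v_i^{(n)}$
such that
\[
  \lim_{n\to\infty}\Bigl\|\sum_{i=1}^3a_i\ox v_i^{(n)}\Bigr\|_\infty
  =\Bigl\|\sum_{i=1}^3a_i\ox\lambda_i\Bigr\|_\infty
\]
for all matrices $a_i$ of any fixed size. For unitary $a_i$, Fell's
absorption principle shows that the right side equals
$\|\sum_i\lambda_i\|_\infty$, which is $2\sqrt2$ \cite{AO}. By convexity
it is at most $2\sqrt2$ for contractions $a_i$.

Take $J=\bigoplus_n\CC^n$, $u_i=\bigoplus_n\overline{v_i^{(n)}}$ and
$U=\sum_i\proj{i}\ox u_i$. Define $\cN(\xi)=\tr_JU\xi U^\dagger$.
With $S=\CC^n$, consider the following test of a channel from $A$ to
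$B\ox S$. Send $\ket{+}=3^{-1/2}\sum_i\ket{i}$, apply
$\sum_i\proj{i}\ox v_i^{(n)}$ to the output, and accept if $B$ is found
in $\ket{+}$. The channel $\cN_\sigma$ is accepted with probability
\[
  \tr\sigma T^\dagger T,\qquad T=\frac13\sum_iu_i\ox v_i^{(n)} .
\]
This equals $1$ if $\sigma$ is the standard maximally entangled state of
$S$ and the $n$-th summand of $J$.

Let $\Pi$ project onto $J'$. The operators $a_i=u_i\Pi$ are contractions
on the finite dimensional space $J'+\sum_iu_iJ'$, which does not depend
on $n$. For any $\sigma'$ on $J'\ox S$, the acceptance probability is
thus at most $\|T(\Pi\ox\one)\|_\infty^2\leq8/9+o(1)$. Taking $n$ large
finishes the proof.
\end{proof}

The purpose of that approximation was to bound the key. Once exponentially
small errors are available, an elementary argument does this instead.
The last step is Ahlswede's device of transmitting the key in a short
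prefix \cite{Ahl78}.

\begin{proposition}\label{prop:key}
For a jammer (J1) of any dimension, every rate below $C_{\rm rand}$ or
$Q_{\rm rand}$ is achieved with a uniform key of $O(\log\ell)$ bits and
error at most $1/\ell$, for all large $\ell$. Consequently, either
$C_{\rm det}=Q_{\rm det}=0$, or $C_{\rm det}=C_{\rm rand}$ and
$Q_{\rm det}=Q_{\rm rand}$.
\end{proposition}

\begin{proof}
Take a compound channel code $\cC$ of length $b$, with exponentially
small error and a rate slightly above the target. The functionals
$e(\cC_\pi,\cdot)$ lie in a real vector space of dimension
$(|A||B|)^{2b}$. By Carath\'eodory's theorem, their average is a convex
combination of $n\leq(|A||B|)^{2b}+1$ of them, with weights $p_i$.
Make a list containing the $i$-th of these codes $\lfloor2np_i\rfloor$
times. The list has $N$ entries, where $n\leq N\leq2n$. A uniform choice
from it selects the $i$-th code with probability at most $2p_i$, so the
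error at most doubles. By (\ref{eq:code}), we obtain a code with $O(b)$
key bits and error at most $2^{-\gamma b}$, for some $\gamma>0$ and all
large $b$.

Set $b=\lceil(2/\gamma)\log\ell\rceil$, and use this code on
$\lfloor\ell/b\rfloor$ consecutive blocks, with the same key in each.
The channel on a single block is determined by a marginal of $\zeta$,
which is independent of the key. The union bound gives total error at
most $\ell\,2^{-\gamma b}\leq1/\ell$. For quantum codes, the union bound
is the inequality $\one-\prod_j\Pi_j\leq\sum_j(\one-\Pi_j)$ for the
commuting projectors $\Pi_j$ onto the blocks' maximally entangled states.

Suppose $C_{\rm det}>0$. For large $\ell$ there is a deterministic code of
length $\lceil\sqrt\ell\,\rceil$ with at least $N$ messages and vanishing
error. The sender transmits a uniformly random message with it, and its
residue modulo $N$ serves as the key. Each key value has probability at
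most $2/N$. The total error is at most the error of the prefix plus the
error of the main code when decoded with the correct key, hence at most
$o(1)+2/\ell$. The sender's private randomness is part of the encoder, so
this code is deterministic, and the prefix costs no rate.

Finally, sending basis states through a quantum code gives a classical
code of the same size and no larger error. So $C_{\rm det}=0$ implies
$Q_{\rm det}=0$.
\end{proof}

\section{Discussion and Outlook}

Theorem~\ref{thm:dF} reduces the domination of a symmetric state by
constrained i.i.d.~states to scalar inequalities for product tests. For
jammed channels, these inequalities are insensitive to the size of the
jammer's system and to its memory. Once the users share a random
permutation, neither resource can raise the error of a code above its
worst value on the compound channel by more than a polynomial factor.

The conclusion has limits. The factor $g$ preserves error exponents, but
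it does not identify second-order terms at constant error. Nor do we
evaluate the compound channel exponents themselves. The systems $A$ and
$B$ must be finite dimensional, and the remark after
Corollary~\ref{cor:families} shows that Theorem~\ref{thm:dF} cannot be
freed from its dependence on $d$.

Proposition~\ref{prop:key} constructs new codes. We do not know whether a
\emph{given} random code can always be thinned to polynomially many key
values against an infinite dimensional jammer, as it can for finite $|J|$
\cite{BDNW}. The proposition also does not cover adaptive or informed
jammers, who may learn a key that is used repeatedly. Finally, the other
main question of \cite{BDNW}, that of a criterion for $C_{\rm det}=0$, is
not addressed here.

\end{document}
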